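# Synthetic likelihood posteriors with degenerate or non-isolated pseudo-true values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-sample theory for Bayesian synthetic likelihood in misspecified models requires finitely many optima with nonsingular Hessians, and describes the posterior only near each optimum. We remove both requirements and give a global approximation in total variation. Under a generic rank condition, the pseudo-true values may form a continuum and the Hessian may have any rank. The posterior is asymptotically a finite mixture with explicit weights, in which each interior component is an explicit quadratic transformation of a Gaussian vector. Generically there is only one component. The quadratic term can be dropped if the parameter is scalar or the pseudo-true values form a set of zero length. A Bernstein–von Mises theorem then holds however flat the criterion is. In general the quadratic term is needed.

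**Keywords.** Synthetic likelihood. Model misspecification. Bernstein–von Mises theorem. Singular Hessian.

## 1 Introduction

Many statistical models are easy to simulate but have a likelihood that cannot be evaluated. Synthetic likelihood (Wood, 2010) reduces the data to summary statistics and treats these as Gaussian, with mean and covariance found by simulation. Adding a prior gives Bayesian synthetic likelihood, or BSL (Price et al., 2018). If exactly one parameter value reproduces the limit of the observed summaries, the BSL posterior is asymptotically Gaussian (Frazier et al., 2023).

Frazier, Nott and Drovandi (2021), hereafter FND, studied the case in which no parameter value does so. Their main theorem assumes that the limit criterion has finitely many interior stationary points. It states that the posterior is asymptotically proportional to a Gaussian density within distance $O(n^{-1/2})$ of a mode with nonsingular Hessian. It does not determine the mass of each mode. It also excludes flat optima, continua of optima and optima on the boundary.

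Likelihood-based theory has similar restrictions. Kleijn and van der Vaart (2012) and Miller (2021) assume a unique pseudo-true value with a nonsingular Hessian. Bochkina and Green (2014) and Brunel (2026) treat a unique nondegenerate optimum on the boundary. Singular learning theory allows degenerate Hessians when the variance of the log-likelihood ratio is bounded by a multiple of its mean. Nagayasu and Watanabe (2022) extend its marginal likelihood expansion to finitely many optimal distributions, each satisfying that bound. Under misspecification the bound can fail even locally. Watanabe (2010) analyzed one such scalar example by expanding about the maximum likelihood estimator, and left the general case open.

We make three contributions. The first is a total variation approximation to the BSL posterior that allows non-isolated pseudo-true values and Hessians of any rank (Theorem 1). It also covers boundary optima with nonzero slope, and drifting data distributions under which modes merge or split. The second is a necessary and sufficient condition for asymptotic normality (Theorem 2), which always holds for a scalar parameter or countably many pseudo-true values. The third is a set of examples showing what fails without our conditions. One of them settles the flat case left undecided by FND.

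The proofs rest on the fact that noise in the summaries breaks ties and creates curvature. Random selection among tied optima goes back to Berk (1966), and Cox (2020) gives general conditions for a random criterion to have a unique minimizer. Khanin and Zhang (2017) obtain nondegeneracy of random minimizers from a quantitative Alexandrov theorem, and we use the same idea. Here, however, it guarantees curvature only of order $n^{-1/2}$, which is exactly the order at which Laplace's method can fail. The main new step is to identify the cubic and quartic terms that survive at this order.

### Running example: a curved normal mean

The assumed model is $y_i\sim N\{b(\theta),I_{p+1}\}$, independently, with $b(\theta)=(\theta^\top,\|\theta\|^2/2)^\top$ and a uniform prior on $[-2,2]^p$. The summary is the sample mean. The data are in fact normal with identity covariance and mean $(0,\dots,0,\beta)^\top$. Up to a constant, the limit criterion is
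$$
q(\theta)=\{\|\theta\|^2-2(\beta-1)\}^2/8 .
$$
At $\beta=1$ its Hessian vanishes at the minimizer, yet we show that the posterior is asymptotically Gaussian. At $\beta=3/2$ it is minimized on the unit sphere. The posterior then concentrates at one random point of the sphere, and is not asymptotically Gaussian if $p\ge2$.

Section 2 gives the setting and Section 3 the main results. Section 4 examines the assumptions, and Section 5 concludes. Proofs are in the appendices.

## 2 Synthetic likelihood under misspecification

Let $\Theta\subset\mathbb R^p$ be a product of nondegenerate compact intervals, and let $\pi$ be the prior density. The observed summary is $S_n\in\mathbb R^d$. Simulated summaries have mean $b_n(\theta)$ and covariance $\Sigma_n(\theta)$. The exact and estimated synthetic likelihoods are
$$
g_n(s\mid\theta)=N\{s;b_n(\theta),\Sigma_n(\theta)\},\qquad
\widehat g_n(s\mid\theta)=\mathbb E\,N\{s;\widehat b_n(\theta),\widehat\Sigma_n(\theta)\}.
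$$
Here $\widehat b_n$ and $\widehat\Sigma_n$ are the sample mean and covariance, with divisor $m$, of $m$ independent simulations. Write $\Pi(\cdot\mid S_n)$ and $\widehat\Pi(\cdot\mid S_n)$ for the resulting posteriors. The second is the one sampled in practice.

Put $\Omega_n=(n\Sigma_n)^{-1}$ and $a_n=\pi|\Omega_n|^{1/2}$, where $|\cdot|$ denotes the determinant. The exact posterior has density proportional to $a_n(\theta)e^{-nq_n(\theta,S_n)}$, where
$$
q_n(\theta,s)=\tfrac12\{s-b_n(\theta)\}^\top\Omega_n(\theta)\{s-b_n(\theta)\}.
$$
The gradient of $q_n$ in $s$ is the weighted residual $\lambda_n(\theta,s)=\Omega_n(\theta)\{s-b_n(\theta)\}$.

Let $b$, $\Omega$ and $b_\bullet$ be the limits of $b_n$, $\Omega_n$ and $S_n$. Define
$$
\lambda(\theta)=\Omega(\theta)\{b_\bullet-b(\theta)\},\qquad
q(\theta)=\tfrac12\{b_\bullet-b(\theta)\}^\top\lambda(\theta),\qquad
\Theta_\star=\arg\min_\Theta q .
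$$
The model is misspecified if $\min q>0$. The points of $\Theta_\star$ are the pseudo-true values.

To see the role of $\lambda$, suppose that $b_n=b$, $\Omega_n=\Omega$ and $S_n=b_\bullet+Z/\sqrt n$. Then
$$
nq_n(\theta,S_n)=nq(\theta)+\sqrt n\,Z^\top\lambda(\theta)+O_p(1).\tag{1}
$$
Where $q$ is flat, the second term still separates parameter values, provided that $\lambda$ varies.

## 3 Asymptotic behavior of the posterior

A coordinate of $\theta$ is *active* if it equals an endpoint of its interval, and *free* otherwise. The face of $\theta$ consists of the points with the same active coordinates, at the same endpoints. At $\theta_\star\in\Theta_\star$, let $H$ be the Hessian of $q$ and $\Lambda$ the Jacobian of $\lambda$, both in the free coordinates.

For a symmetric trilinear form $T$, write $T[x^3]=T[x,x,x]$, and let $T[x,x]$ be the vector representing $T[x,x,\cdot]$. The positive constants $c$ and $C$ may change from line to line.

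### 3.1 Multiple modes

**Assumption 1.** $b_n\to b$ and $\Omega_n\to\Omega$ in $C^4(\Theta)$, and $\Omega$ is positive-definite on $\Theta$. The prior density is continuous, and is positive on $\Theta_\star$.

**Assumption 2.** Possibly on an enlarged probability space,
$$
S_n=\beta_n+n^{-1/2}Z_n+o_p(n^{-3/4}).
$$
Here $\beta_n\to b_\bullet$ is deterministic, $Z_n=O_p(1)$, and $P(Z_n\in\mathcal B_n)\to0$ for all Borel sets $\mathcal B_n$ whose Lebesgue measure tends to zero.

*Remark 1.* Assumption 2 holds if $\sqrt n(S_n-b_\bullet)$ converges in total variation to a law with a density. It also holds for smooth functions of averages of independent, identically distributed vectors with four moments, lattice or not, if the limiting covariance is nonsingular. This follows because the 2-Wasserstein error in the central limit theorem is then $O(n^{-1/2})$ (Bonis, 2020). No rate is required of $\beta_n$, $b_n$ or $\Omega_n$.

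**Assumption 3.** At each $\theta_\star\in\Theta_\star$: (i) $\ker H\cap\ker\Lambda=\{0\}$; (ii) $\partial_jq(\theta_\star)\ne0$ for every active coordinate $j$.

Part (i) is automatic if $H$ is nonsingular, and part (ii) is vacuous at interior points. The next result shows that part (i) is a mild condition on the model alone.

**Proposition 1.** *Let $\nabla b$ have full column rank on $\Theta$. If $\Omega$ is constant, Assumption 3(i) holds for every $b_\bullet\in\mathbb R^d$. For general $\Omega$, the same is true of $\Omega+A$ for Lebesgue-almost every symmetric matrix polynomial $A(\theta)$ of degree at most three with $\Omega+A$ positive-definite. In both cases, if $b$ is injective, then $\lambda$ is injective on $\Theta_\star$ for every $b_\bullet$.*

The last assumption is needed only for $\widehat\Pi$. Let $\zeta=\Sigma_n(\theta)^{-1/2}\{S-b_n(\theta)\}$ for a simulated summary $S$, and let $W_0$ be the sample covariance of $d+1$ independent copies of $\zeta$.

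**Assumption 4.** For some $c>0$, $\mathbb Ee^{c\|\zeta\|}$ and $\mathbb E|W_0|^{-c}$ are bounded uniformly in $n$ and $\theta$. Moreover, $m/n^2\to\infty$.

*Remark 2.* FND state their results for any $m\to\infty$. Section 4.3 shows that their Gaussian limit can fail when $m=n^2$, so a growth condition is unavoidable. For related effects of estimated losses, see Frazier et al. (2024).

We now define the approximation. Fix $\rho>0$ and put
$$
L_n=\{\theta\in\Theta:q_n(\theta,S_n)\le\min q_n(\cdot,S_n)+n^{-3/4}\}.
$$
Let $\mathcal M_n$ consist of those $\vartheta\in L_n$ that minimize $q_n(\cdot,S_n)$ over $\{\theta\in\Theta:\|\theta-\vartheta\|\le\rho\}$. At such a mode, let $H_n$ and $T_n$ be the second and third derivatives of $q_n(\cdot,S_n)$ in the free coordinates.

Let $K_\vartheta$ be the law of a vector whose free coordinates are
$$
\vartheta+G-\tfrac12(H_n+n^{-1/4}I)^{-1}T_n[G,G],\qquad G\sim N\{0,(nH_n)^{-1}\}.\tag{2}
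$$
Its active coordinates are $\vartheta_j+X_j/\{n\,\partial_jq_n(\vartheta,S_n)\}$, where the $X_j$ are standard exponential and all the variables are independent. Let the weights $w_\vartheta$ sum to one and be proportional to
$$
a_n(\vartheta)\,e^{-nq_n(\vartheta,S_n)}\,\Big|\frac{nH_n}{2\pi}\Big|^{-1/2}\prod_{j\text{ active}}|n\,\partial_jq_n(\vartheta,S_n)|^{-1}.\tag{3}
$$

**Theorem 1 (Asymptotic shape).** *Let Assumptions 1–3 hold. There is $\rho_0>0$ such that, for each $\rho\in(0,\rho_0]$, the set $\mathcal M_n$ is finite and (2) and (3) are well defined with probability tending to one, and*
$$
\Big\|\Pi(\cdot\mid S_n)-\sum_{\vartheta\in\mathcal M_n}w_\vartheta K_\vartheta\Big\|_{\rm TV}=o_p(1).\tag{4}
$$
*Moreover,*
$$
\max_{\vartheta\in\mathcal M_n}\|H_n^{-1}\|=O_p(\sqrt n),\qquad \operatorname{diam}\lambda(\mathcal M_n)=o_p(1).\tag{5}
$$
*If Assumption 4 also holds, then (4) holds for $\widehat\Pi$.*

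The approximation uses neither the geometry of $\Theta_\star$ nor the order to which $q$ is flat. By (5), each component has spread $O_p(n^{-1/4})$. Several modes can share the mass only if their weighted residuals agree in the limit.

Say that a set has *zero length* if its one-dimensional Hausdorff measure is zero. Every countable set has zero length.

**Corollary 1.** *If $p=1$, or if $\Theta_\star$ has zero length, Theorem 1 remains true when the term in $T_n$ is deleted from (2).*

*Remark 3.* Suppose every $H$ is nonsingular, as FND require. Then (4) holds without the term in $T_n$, and Assumption 2 can be replaced by $S_n\to b_\bullet$ in probability. This gives a global version of their theorem, with the weights identified.

### 3.2 A single mode

Let $\theta_n$ minimize $q_n(\cdot,S_n)$, and evaluate $H_n$ and $T_n$ there. Define the local parameter and the standardized third derivative by
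$$
t=(nH_n)^{1/2}(\theta-\theta_n),\qquad
\kappa_n=\sup_{\|u\|=1}\big|nT_n[\{(nH_n)^{-1/2}u\}^3]\big|.
$$
Write $\pi(t\mid S_n)$ for the posterior density of $t$.

**Theorem 2 (Asymptotic normality).** *Let Assumptions 1–3 hold, let $\Theta_\star$ lie in the interior of $\Theta$, and let $\lambda$ be injective on $\Theta_\star$. Then $\mathcal M_n=\{\theta_n\}$ with probability tending to one, and the following are equivalent.*

*(a) The total variation distance from $\Pi(\cdot\mid S_n)$ to the set of Gaussian laws is $o_p(1)$.*

*(b) $\kappa_n=o_p(1)$.*

*(c) For every $k\ge0$, $\int(1+\|t\|)^k\,|\pi(t\mid S_n)-N(t;0,I)|\,dt=o_p(1)$.*

*All three hold if $p=1$ or if $\Theta_\star$ has zero length. If Assumption 4 also holds, the same statements are true of $\widehat\Pi$.*

*Remark 4.* For $\Pi$, the proofs use only the following properties of $q_n$. If $s_n\to b_\bullet$, then $q_n(\cdot,s_n)\to q$ in $C^4$ and $\nabla_sq_n(\cdot,s_n)\to\lambda$ in $C^1$. Uniformly in $n$, $\nabla_s^2q_n$ is bounded and $s\mapsto q_n(\cdot,s)$ is locally Lipschitz into $C^2$. The results therefore cover tempered and fixed-covariance synthetic likelihoods, and ordinary posteriors in misspecified curved exponential families.

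#### Example: the curved normal mean

Assumptions 1–3 hold for $\beta\in\{1,3/2\}$, and $\lambda$ is injective. Write $\sqrt n(S_n-b_\bullet)=(Z^\top,Z')^\top$ and $e=Z/\|Z\|$. Then $\theta_n=r_ne$ with $r_n>0$, and
$$
\frac{r_n^3}{2}-\Big(\beta-1+\frac{Z'}{\sqrt n}\Big)r_n=\frac{\|Z\|}{\sqrt n},\qquad
H_n=\frac{\|Z\|}{\sqrt n\,r_n}I+\theta_n\theta_n^\top,\qquad T_n[x^3]=3\|x\|^2\theta_n^\top x .
$$
At $\beta=1$, the posterior is asymptotically Gaussian with spread of order $n^{-1/3}$. Its center lies much further from the pseudo-true value, at distance $r_n\sim(2\|Z\|)^{1/3}n^{-1/6}$.

At $\beta=3/2$ with $p\ge2$, we have $\kappa_n\sim2/(\sqrt3\|Z\|)$, so no Gaussian approximation is valid. The posterior law of $\theta-\theta_n$ is asymptotically that of
$$
\frac{\xi_\perp}{n^{1/4}\|Z\|^{1/2}}+\frac1{\sqrt n}\Big(e^\top\xi-\frac{\|\xi_\perp\|^2}{2\|Z\|}\Big)e,
$$
where $\xi$ is standard normal and $\xi_\perp=(I-ee^\top)\xi$. Thus the order $\sqrt n$ in (5) is attained. The limit is a "twisted Gaussian" of the kind that Haario et al. (1999) use to test samplers.

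## 4 The role of the assumptions

The claims in this section are verified in Appendix C.

### 4.1 The rank condition

FND fit a first-order moving average, with $\theta\in[-1,1]$, to the sample autocovariances at lags zero and one. For $b_\bullet=(1/2,0)^\top$ they found a flat posterior, and asked whether it reflects a continuum of optima or two nearby ones.

In fact $\Theta_\star=\{0\}$, with $H=0$ and $\Lambda=0$. If $Z_n=\sqrt n(S_n-b_\bullet)=O_p(1)$, the exact posterior of $w=n^{1/4}\theta$ is within $o_p(1)$, in total variation, of the density proportional to
$$
\exp(-3w^4/16-Z_{n,1}w^2/2).\tag{6}
$$
This density is never Gaussian, and is bimodal exactly when $Z_{n,1}<0$. Hence Assumption 3(i) cannot be omitted.

### 4.2 Smoothness

Take $\Theta=[-2,2]$, $\Omega_n=I_2$ and $S_n\sim N(0,I_2/n)$. Let $r$ be smooth, equal to one on $[-1,1]$ and larger elsewhere, and put
$$
b_n(\theta)=\{r(\theta)+n^{-1}\cos(n^{1/4}\theta)\}(\cos\theta,\sin\theta)^\top.
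$$
Then $b_n$ is bounded in $C^4$ and converges in $C^3$, but the posterior is not asymptotically Gaussian. Hence $C^4$ cannot be replaced by $C^3$ in Assumption 1.

### 4.3 The number of simulations

Take a uniform prior on $[-1,1]$, $S_n\sim N(0,1/n)$, and simulated summaries $1+\theta^2+\zeta/\sqrt n$. Let $\zeta$ be bounded, with mean zero, variance one and a bounded density. Let it have one law for $\theta>0$ and another for $\theta\le0$, with fourth moments $\mu_+\ne\mu_-$.

The exact posterior is symmetric about its nondegenerate mode at zero. For $m=n^2$, however, the limit of $\widehat\Pi$ consists of two half-Gaussians with mass ratio $e^{(\mu_+-\mu_-)/8}$. Hence the order $n^2$ in Assumption 4 is sharp.

## 5 Discussion

A singular Hessian or a continuum of pseudo-true values might be expected to produce many posterior shapes. Under Assumptions 1–3, they produce only the family (2) in the interior. The rates depend on the criterion, but the observed Hessian supplies them automatically.

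We do not give a rate in (4), and two cases remain outside the theory. One is a boundary optimum with zero slope in an active coordinate. The other is a direction in which both $q$ and $\lambda$ are flat, as in (6).

## Appendix A. Proofs of the main results

Put $\epsilon=n^{-1/2}$, and take $\rho_0$ from Lemma 1. Sequences may be indexed by any infinite set of integers, and claims about them are for large $n$. For deterministic $s_n\to b_\bullet$, write $f_n=q_n(\cdot,s_n)$, and define $L_n$ and $\mathcal M_n$ with $s_n$ in place of $S_n$.

Call $(s_n)$ *regular at* $\theta_\star\in\Theta_\star$ if there are points $\vartheta_n\to\theta_\star$ and a neighborhood $\mathcal N$ of $\theta_\star$ in $\Theta$ with the following properties.

* **(R1)** $f_n(\theta)-f_n(\vartheta_n)\ge c\epsilon\|\theta-\vartheta_n\|^2$ on $\mathcal N$.
* **(R2)** $E_n=\epsilon H_n^{-1}$, evaluated at $\vartheta_n$, converges to a matrix $E$. For each $v$ in the range of $E$, there are $t_k\downarrow0$ and $\theta_k\in\Theta_\star$ with $\theta_k=\theta_\star+t_kv+o(t_k)$.

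By Lemma 1, $\vartheta_n$ and $\theta_k$ lie in the face of $\theta_\star$. Property (R1) gives $H_n\succeq2c\epsilon I$, and $H_nE_n=\epsilon I$ gives $HE=0$.

Call $(s_n)$ *regular* if $L_n$ converges in Hausdorff distance to a finite subset of $\Theta_\star$ whose points are more than $2\rho_0$ apart, and $(s_n)$ is regular at each of these points.

Lemma 5 finds a regular sequence inside any sequence of sets to which $S_n$ belongs with non-vanishing probability. Hence a statistic is $o_p(1)$ if it tends to zero along every sequence supplied by that lemma. It is $O_p(1)$ if it is bounded along every such sequence.

*Proof of Theorem 1.* Take such a sequence, with $L_n\to\{\theta^1,\dots,\theta^k\}$, associated points $\vartheta_n^i$, and small disjoint neighborhoods $\mathcal N_i$.

Since $L_n$ meets $\mathcal N_i$, (R1) gives $\vartheta_n^i\in L_n$. The ball of radius $\rho$ about $\vartheta^i_n$ meets $L_n$ only inside $\mathcal N_i$, so $\vartheta_n^i\in\mathcal M_n$. Conversely, a point of $\mathcal M_n$ lies in some $\mathcal N_i$ and within $\rho$ of $\vartheta_n^i$, so it equals $\vartheta_n^i$ by (R1). Thus $\mathcal M_n=\{\vartheta_n^1,\dots,\vartheta_n^k\}$.

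By Lemma 2(c), $\int_{\mathcal N_i}a_ne^{-nf_n}$ is asymptotic to (3), and the posterior conditioned on $\mathcal N_i$ is within $o(1)$ of $K_{\vartheta_n^i}$. One of the modes is a global minimizer, so the sum of the terms (3) is at least $cn^{-p}e^{-n\min f_n}$. The integral outside the neighborhoods is at most $Ce^{-n\min f_n-n^{1/4}}$. This proves (4).

The first claim in (5) follows from (R2). The second holds because Lemma 5 makes $\lambda$ constant on $\lim L_n$. Lemma 6 shows that the density of $\widehat\Pi$ is that of $\Pi$ times $1+o_p(1)$, uniformly in $\theta$, which gives the last claim. ∎

*Proof of Corollary 1 and Remark 3.* It suffices that the map $B$ in Lemma 2 vanishes, since the standardized limit is then $N(0,I)$. If $p=1$, then $HE=0$ forces $H=0$ or $E=0$, so $B=0$. If $\Theta_\star$ has zero length, Lemma 5 gives $E=0$.

If every $H$ is nonsingular, then $\Theta_\star$ is finite, and we take $2\rho_0$ below the smallest distance between its points. Near each point, $f_n$ is uniformly convex along the face and increases linearly away from it. Every sequence $s_n\to b_\bullet$ therefore has a regular subsequence with $E=0$, so Lemma 5 is not needed for (4). ∎

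*Proof of Theorem 2.* Injectivity forces $k=1$ in the proof of Theorem 1. Along a regular sequence, Lemma 2 gives $\kappa_n\to6\sup_{\|u\|=1}|u^\top B(u)|$. This limit is zero exactly when $B=0$, because $B(u)$ lies in $\ker E$ and depends only on the component of $u$ in the range of $E$.

By Lemma 2(a,b) and dominated convergence, the density of $t$ converges to
$$
(2\pi)^{-p/2}\exp\{-\|t+B(t)\|^2/2\}
$$
in $L^1$ with any polynomial weight. The region outside $\mathcal N_1$ is negligible because $\|t\|\le C\sqrt n$ on $\Theta$. The limit is Gaussian exactly when $B=0$, and a weak limit of Gaussian laws is Gaussian. So the deterministic versions of (a), (b) and (c) are each equivalent to $B=0$.

Suppose one of the quantities in (a)–(c) were $o_p(1)$ and another were not. For some $\delta>0$ and $\delta_n\to0$, the first would be below $\delta_n$ and the second above $\delta$ with non-vanishing probability. Lemma 5 would then contradict the deterministic equivalence.

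The sufficient conditions give $B=0$ as in Corollary 1. Lemma 6 transfers the statements to $\widehat\Pi$. ∎

*Proof of Proposition 1.* The case of constant $\Omega$ is immediate. In general put $r(\theta)=b_\bullet-b(\theta)$. Where $r=0$, we have $\Lambda=-(\Omega+A)\nabla b$, which is injective.

Where $r\ne0$, failure of Assumption 3(i) on a face of dimension $k$ requires
$$
\nabla q=0,\qquad Hu=0,\qquad\Lambda u=0
$$
in the free coordinates, for some unit vector $u$. These are $2k+d$ equations, affine in $A$, while $(\theta,b_\bullet,u)$ has dimension $2k+d-1$.

Adding $A$ changes $\lambda$ by $\ell=Ar$ and $q$ by $r^\top\ell/2$. Since $r\neq0$, the value and first two derivatives of $\ell$ at $\theta$ can be chosen freely. The derivative $\partial_u\ell$ controls $\Lambda u$. The value $\ell$ then controls $\partial_uq$, because $\partial_ub\ne0$. The other first derivatives control the rest of $\nabla q$, and the second derivatives control $Hu$.

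The equations therefore have full rank in $A$. Their solutions form a $C^1$ manifold of dimension one less than the space of polynomials, so the projection onto that space is null.

For injectivity, take distinct $\theta,\theta'\in\Theta_\star$, on faces of dimensions $k,k'$, with $\lambda(\theta)=\lambda(\theta')$. Since $b$ is injective and $q(\theta)=q(\theta')$, their residuals $r,r'$ are distinct and nonzero. Equality of $\lambda$, equality of $q$ and stationarity give $d+1+k+k'$ equations in the $d+k+k'$ unknowns $(b_\bullet,\theta,\theta')$.

Cubic polynomials can match any values and first derivatives at two points, and $(\ell,\ell')\mapsto(\ell-\ell',r^\top\ell-r'^\top\ell')$ is onto. These equations also have full rank in $A$, and the same argument applies. ∎

## Appendix B. Key lemmas

Assumptions 1 and 3 are in force throughout.

**Lemma 1.** *Let $f_k\to q$ in $C^2$ and $\ell_k\to\lambda$ in $C^1$. Let $\vartheta_k\to\theta_\star\in\Theta_\star$ be local minimizers of $f_k$ on $\Theta$.*

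*(a) Eventually $\vartheta_k$ lies in the face of $\theta_\star$.*

*(b) There is no sequence $\theta_k\in\Theta$ with $0<t_k=\|\theta_k-\vartheta_k\|\to0$ for which both $f_k(\theta_k)-f_k(\vartheta_k)=o(t_k^2)$ and $\ell_k(\theta_k)-\ell_k(\vartheta_k)=o(t_k)$.*

*(c) For some $\rho_0>0$, $\|\lambda(\theta)-\lambda(\theta')\|\ge c\|\theta-\theta'\|$ whenever $\theta,\theta'\in\Theta_\star$ and $\|\theta-\theta'\|\le2\rho_0$.*

*Proof.* Free coordinates of $\theta_\star$ stay free nearby. For an active coordinate, $\partial_jf_k(\vartheta_k)$ has a nonzero limit, so that coordinate is active at $\vartheta_k$. This proves (a).

For (b), suppose such a sequence exists, with $u_k=(\theta_k-\vartheta_k)/t_k\to u$ along a subsequence. Taylor's theorem gives
$$
t_k\sum_{j\text{ active}}|\partial_jf_k(\vartheta_k)|\,|u_{k,j}|+\tfrac12t_k^2\,u^\top\nabla^2q(\theta_\star)u=o(t_k^2).
$$
Hence the active coordinates of $u$ vanish and $u^\top Hu\le0$. Since $H\succeq0$, we have $Hu=0$. Also $\Lambda u=0$, which contradicts Assumption 3(i).

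Part (c) follows from compactness and (b), with $f_k=q$ and $\ell_k=\lambda$. ∎

In the next lemma, $T$ and $U$ are the third and fourth derivatives of $q$ at $\theta_\star$ in the free coordinates, and $J$ is the Moore–Penrose inverse of $H^{1/2}$.

**Lemma 2.** *Let $(s_n)$ be regular at $\theta_\star$, with $\mathcal N$ a sufficiently small closed box. On the face of $\theta_\star$, put*
$$
F_n(u)=n\big[f_n\{\vartheta_n+(nH_n)^{-1/2}u\}-f_n(\vartheta_n)\big],\qquad B(u)=\tfrac12J\,T[E^{1/2}u,E^{1/2}u].
$$

*(a) $F_n(u)\ge c\|u\|-1$ whenever the argument of $f_n$ lies in $\mathcal N$.*

*(b) $F_n(u)\to F(u)=\frac12\|u+B(u)\|^2$ in $C^4$ on compact sets.*

*(c) $\int_{\mathcal N}a_ne^{-nf_n}$ is asymptotic to (3). The posterior conditioned on $\mathcal N$ is within $o(1)$ of $K_{\vartheta_n}$ in total variation.*

*Proof.* Write $x=(nH_n)^{-1/2}u=\epsilon^{1/2}E_n^{1/2}u$ and $\tau_n=\nabla^3F_n(0)$. Since $E_n$ is bounded, the domain of $F_n$ eventually contains any given compact set.

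**Step 1: tails.** For a unit vector $e$ and $|t|$ below a fixed constant, minimality gives
$$
0\le\tfrac12t^2e^\top H_ne+\tfrac16t^3T_n[e^3]+Ct^4.
$$
Take $t$ to be a small fixed multiple of $\pm(e^\top H_ne)^{1/2}$. This gives $|T_n[e^3]|\le C(e^\top H_ne)^{1/2}$. With $\omega=\sqrt n\|x\|^2=\|E_n^{1/2}u\|^2$, it follows that
$$
|\tau_n[u^3]|=n|T_n[x^3]|\le C\|u\|\,\omega.\tag{7}
$$
Hence
$$
F_n\ge\tfrac12\|u\|^2-C\|u\|\omega-C\omega^2\ge\tfrac14\|u\|^2-C\omega^2 .
$$
By (R1), $F_n\ge c\omega$. So $\|u\|^2\le C(1+F_n)^2$, which proves (a).

**Step 2: the quartic term.** Let $v=E^{1/2}u$, and take $\theta_k$ from (R2). Write $\theta_k-\theta_\star=x_k+y_k$, with $x_k\in\ker H$ and $y_k$ in the range of $H$. Since $Hv=0$, we have $x_k=t_kv+o(t_k)$ and $y_k=o(t_k)$. Minimality of $\theta_\star$ gives $T[x_k^3]=0$. The cubic terms of degree at least two in $y_k$ are $o(y_k^\top Hy_k)$. Therefore
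$$
0=q(\theta_k)-q(\theta_\star)=\{\tfrac12+o(1)\}y_k^\top Hy_k+\tfrac12T[x_k,x_k]^\top y_k+\tfrac1{24}t_k^4U[v^4]+o(t_k^4).
$$
Completing the square in $y_k$ and dividing by $t_k^4$ yields
$$
\tfrac1{24}U[v^4]\le\tfrac18\|JT[v,v]\|^2=\tfrac12\|B(u)\|^2.\tag{8}
$$

**Step 3: the limit.** By (7), $\tau_n$ is bounded. Take any subsequence with $\tau_n\to\tau$. Since $n\epsilon^2=1$, the fourth derivative of $F_n$ converges locally uniformly to that of $U[v^4]/24$. Thus $F_n$ converges in $C^4$ on compact sets to the nonnegative polynomial
$$
F_\infty(u)=\tfrac12\|u\|^2+\tfrac16\tau[u^3]+\tfrac1{24}U[v^4].
$$

Write $u=u_1+u_2$, with $u_1$ in the range of $E$ and $u_2\in\ker E$. By (7), $\tau[u^3]$ has no terms of degree zero or one in $u_1$. Let $D$ be half the orthogonal projection of $\tau[u_1,u_1]$ onto $\ker E$. Then
$$
F_\infty(u)=\tfrac12\|u_1\|^2+\tfrac12\|u_2+D\|^2+\tfrac16\tau[u_1^3]+\big\{\tfrac1{24}U[v^4]-\tfrac12\|D\|^2\big\}.
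$$

The identity $H_n^{1/2}\tau_n[u,u]=T_n[E_n^{1/2}u,E_n^{1/2}u]$ passes to the limit. Since the range of $H$ lies in $\ker E$, it shows that $B(u)=B(u_1)$ is the orthogonal projection of $D$ onto the range of $H$. By (8), the term in braces is at most $\frac12(\|B(u)\|^2-\|D\|^2)\le0$.

Now replace $u_1$ by $tu_1$ and $u_2$ by $-t^2D$, and let $t\to\pm\infty$. Nonnegativity forces both the term in braces and $\tau[u_1^3]$ to vanish. Hence $D=B(u)$ and $F_\infty=F$. The limit does not depend on the subsequence, which proves (b).

**Step 4: integration.** Because $EB=0$, the map $\Psi(u)=u-B(u)$ has inverse $u\mapsto u+B(u)$ and Jacobian one. So $e^{-F}$, with the standard normal constant, is the density of $\Psi(\xi)$ for standard normal $\xi$.

For an active coordinate put $y_j=n\,\partial_jf_n(\vartheta_n)(\theta_j-\vartheta_{n,j})\ge0$. On a small box, leaving the face increases $nf_n$ by at least $\frac12\sum y_j$. For fixed $(u,y)$, the increase tends to $\sum y_j$. Dominated convergence, using (a), gives (3). It also shows that the conditional posterior of $(u,y)$ converges in total variation to the law of $\Psi(\xi)$ and independent standard exponentials.

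In the coordinate $u$, (2) is $\Psi_n(\xi)$, where
$$
\Psi_n(u)=u-\tfrac12R_n\tau_n[u,u],\qquad R_n=H_n(H_n+n^{-1/4}I)^{-1}.
$$
By (b), $\tau[u^3]=6u^\top B(u)$, so $\frac12\tau[u,u]=B(u)+\nabla B(u)^\top u$. The first summand lies in the range of $H$ and the second in the range of $E$. Moreover,
$$
\|R_n\|\le1,\qquad\|(I-R_n)H_n\|\le n^{-1/4},\qquad\|R_nE_n\|\le n^{-1/4}.
$$
Hence the quadratic maps $\Psi_n$ converge to $\Psi$.

On each ball, $\Psi^{-1}\circ\Psi_n$ tends to the identity in $C^1$, and so is eventually injective. A change of variables and Scheffé's lemma, with the radius then sent to infinity, show that the law of $\Psi_n(\xi)$ converges in total variation to that of $\Psi(\xi)$. This proves (c). ∎

**Lemma 3.** *If $(\bar s_n)$ is regular at $\theta_\star$ and $s_n-\bar s_n=o(n^{-3/4})$, then $(s_n)$ is regular at $\theta_\star$, with the same $E$.*

*Proof.* Bars denote quantities built from $\bar s_n$. Near $\theta_\star$, $f_n$ increases at a linear rate away from the face, so it suffices to work on the face. Put
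$$
\theta=\bar\vartheta_n+(n\bar H_n)^{-1/2}u,\qquad r=n^{1/4}\|\theta-\bar\vartheta_n\|,\qquad G_n(u)=n\{f_n(\theta)-f_n(\bar\vartheta_n)\}.
$$
Since $\|f_n-\bar f_n\|_{C^2}=o(n^{-3/4})$, we have $|G_n-\bar F_n|\le o(1)\,r$ and $\nabla^2(G_n-\bar F_n)\to0$, uniformly on $\mathcal N$.

Fix $\delta>0$. The function $F$ vanishes only at zero, so Lemma 2(a,b) bounds $\bar F_n$ away from zero on $\|u\|\ge\delta$. Also $\bar F_n\ge cr^2$ by (R1). Hence $G_n\ge c_\delta(1+r^2)$ on $\|u\|\geq\delta$. Since $G_n(0)=0$, a minimizer $u_n$ of $G_n$ tends to zero. Let $\vartheta_n$ be the corresponding point.

Since $\nabla^2F(0)=I$, we can choose $\delta$ so that $\nabla^2G_n\succeq I/2$ on $\|u\|\le\delta$. On that ball,
$$
G_n(u)-G_n(u_n)\ge\tfrac14\|u-u_n\|^2\ge c\sqrt n\,\|\theta-\vartheta_n\|^2.
$$
Together with the bound outside the ball, this gives (R1). Finally, $\bar H_n^{-1/2}H_n\bar H_n^{-1/2}=\nabla^2G_n(u_n)\to I$, so $\epsilon H_n^{-1}\to E$. ∎

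We use three standard facts about a convex function $h:\mathbb R^d\to\mathbb R$.

1. At almost every point, $h$ has a second-order expansion, with matrix $\nabla^2h$, and $\nabla h$ has the matching first-order expansion along the points where it exists. This is Alexandrov's theorem (Rockafellar and Wets, 1998, Theorems 13.2 and 13.51).
2. The distributional Hessian of $h$ is a positive semidefinite matrix measure, whose absolutely continuous part has density $\nabla^2h$ (Evans and Gariepy, 2015, Sections 6.3–6.4).
3. If convex functions $h_n$ converge to $h$, their subgradients at $z$ converge to $\nabla h(z)$ whenever it exists (Rockafellar, 1970, Theorem 24.5).

**Lemma 4.** *Let convex functions $h_n$ converge locally uniformly to $h$, and let $\mathcal Q$ be a cube.*

*(a) For each $\eta>0$ there is $K$ such that, for each $n$ and all $z\in\mathcal Q$ outside a set of measure at most $\eta$,*
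$$
h_n(z+x)\le h_n(z)+\nabla h_n(z)^\top x+K\|x\|^2\qquad(\|x\|\le1).\tag{9}
$$

*(b) If $P_z$ is the orthogonal projection onto $\ker\nabla^2h(z)$, then $P_z\nabla^2h_n(z)P_z\to0$ in measure on $\mathcal Q$.*

*(c) If $\nabla h$ takes values in a compact set of zero length, then $\nabla^2h=0$ almost everywhere.*

*Proof.* (a) The $h_n$ are uniformly Lipschitz on bounded sets. On a line parallel to the coordinate vector $e_i$, the right derivative $\psi$ of $h_n$ is therefore increasing and uniformly bounded within distance $d$ of $\mathcal Q$. By the Hardy–Littlewood inequality, the points $t$ of the line in $\mathcal Q$ with $\psi(t+r)-\psi(t-r)>Mr$ for some $r\in(0,d]$ have measure at most $C/M$.

Put $g(x)=h_n(z+x)-h_n(z)-\nabla h_n(z)^\top x$. By Fubini's theorem, outside a set of $z$ of measure $C/M$ we have $g(re_i)\le Mr^2$ for all $i$ and $|r|\le d$. Convexity gives $g(x)\le d^{-1}\sum_ig(dx_ie_i)\le dM\|x\|^2$.

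(b) The distributional Hessians $\mu_n$ of $h_n$ converge vaguely to that of $h$, say $\mu$. By Lusin's theorem, choose a compact $\mathcal K\subset\mathcal Q$, omitting arbitrarily little Lebesgue measure, on which $P_z$ is continuous and the singular part of $\mu$ vanishes. Extend $P_z$ from $\mathcal K$ to a continuous, compactly supported matrix field $\widetilde P$.

The nonnegative measures $\nu_n=\operatorname{tr}(\widetilde P^\top\mu_n\widetilde P)$ converge weakly to $\nu=\operatorname{tr}(\widetilde P^\top\mu\widetilde P)$. By the portmanteau theorem,
$$
\limsup_n\int_{\mathcal K}\operatorname{tr}\{P_z\nabla^2h_n(z)P_z\}\,dz\le\limsup_n\nu_n(\mathcal K)\le\nu(\mathcal K)=0 .
$$

(c) On almost every line parallel to $e_i$, the right derivative of $h$ is increasing and takes values in a closed null set. It therefore increases only by jumps, and its derivative vanishes almost everywhere. So the positive semidefinite matrix $\nabla^2h$ has zero diagonal almost everywhere. ∎

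**Lemma 5.** *Let Assumption 2 hold, and suppose $\limsup P(S_n\in\mathcal A_n)>0$, in outer probability. Then there is a regular sequence with $s_n\in\mathcal A_n$ for which $\lambda$ is constant on $\lim L_n$. If $\Theta_\star$ has zero length, the sequence can be chosen with every $E$ equal to zero.*

*Proof.* Choose $\delta_n\to0$ so that the remainder in Assumption 2 is below $\delta_nn^{-3/4}$ with probability tending to one. Define the open sets
$$
\mathcal B_n=\{z:\operatorname{dist}(\beta_n+\epsilon z,\mathcal A_n)<\delta_nn^{-3/4}\}.
$$
By Assumption 2, there are a cube $\mathcal Q$, a number $\eta>0$ and a subsequence along which $\mathcal B_n\cap\mathcal Q$ has measure at least $2\eta$.

**Step 1: convex value functions.** Cover $\Theta_\star$ by finitely many open balls of radius $\rho_0$ centered in $\Theta_\star$. Call the intersection of $\Theta$ with the closure of one of these balls a *cell*. Choose $K_0$ with $\Omega_n\preceq K_0I$. For $\mathcal C$ equal to $\Theta$ or to a cell, put
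$$
\phi_{n,\theta}(z)=-\epsilon^{-1}q_n(\theta,\beta_n+\epsilon z)+\tfrac12K_0\epsilon\|z\|^2,\qquad h_n=\max_{\theta\in\mathcal C}\phi_{n,\theta}.
$$
These functions are convex in $z$. The gradients $\nabla\phi_{n,\theta}(z)=-\lambda_n(\theta,\beta_n+\epsilon z)+K_0\epsilon z$ are uniformly bounded on bounded sets. So, along a subsequence and for each $\mathcal C$, $h_n-h_n(0)$ converges locally uniformly to a convex function $h$.

For a maximizing $\theta$, the vector $\nabla\phi_{n,\theta}(z)$ is a subgradient of $h_n$ at $z$. Maximizers accumulate only in $\mathcal C\cap\Theta_\star$. Hence
$$
-\nabla h(z)\in\lambda(\mathcal C\cap\Theta_\star)\quad\text{wherever }\nabla h(z)\text{ exists}.\tag{10}
$$

**Step 2: choice of the sequence.** Pass to a subsequence along which the convergence in Lemma 4(b) holds almost everywhere for each $\mathcal C$. For large $K$, (9) holds for every $\mathcal C$ on a subset of $\mathcal B_n\cap\mathcal Q$ of measure at least $\eta$. The points lying in infinitely many of these subsets form a set of measure at least $\eta$.

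Choose such a point $z$ at which Alexandrov's theorem applies to every $h_n$ and $h$, and at which the convergence in Lemma 4(b) holds. If $\Theta_\star$ has zero length, then so does $\lambda(\Theta_\star)$. In that case (10) and Lemma 4(c) let us also require $\nabla^2h(z)=0$.

Keep only the indices whose subset contains $z$. Put $\bar s_n=\beta_n+\epsilon z$, and choose $s_n\in\mathcal A_n$ within $\delta_nn^{-3/4}$ of $\bar s_n$. Write $\bar f_n=q_n(\cdot,\bar s_n)$ and $\bar\lambda_n=\lambda_n(\cdot,\bar s_n)$.

**Step 3: quadratic growth.** Let $\bar\vartheta_n$ minimize $\bar f_n$ on $\mathcal C$, so that $\nabla h_n(z)=\nabla\phi_{n,\bar\vartheta_n}(z)$. For $\theta\in\mathcal C$, convexity gives
$$
h_n(z+x)\ge\phi_{n,\theta}(z)+\nabla\phi_{n,\theta}(z)^\top x.
$$
Combine this with (9) at $x=-\{\bar\lambda_n(\theta)-\bar\lambda_n(\bar\vartheta_n)\}/(2K)$, enlarging $K$ so that $\|x\|\le1$. The result is
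$$
\bar f_n(\theta)-\bar f_n(\bar\vartheta_n)\ge\frac{\epsilon}{4K}\|\bar\lambda_n(\theta)-\bar\lambda_n(\bar\vartheta_n)\|^2\qquad(\theta\in\mathcal C).\tag{11}
$$

On the set $L_n$ defined from $s_n$, we have $\bar f_n\le\min\bar f_n+2n^{-3/4}$. So (11) with $\mathcal C=\Theta$ gives $\operatorname{diam}\lambda(L_n)\to0$. Along a subsequence, $L_n$ converges in Hausdorff distance to a subset of $\Theta_\star$ on which $\lambda$ is constant. By Lemma 1(c), its points are more than $2\rho_0$ apart, so it is finite.

Fix one of these points $\theta_\star$, and let $\mathcal C$ now be a cell that is a neighborhood of it. By Lemma 3, it remains to show that $(\bar s_n)$ is regular at $\theta_\star$.

Applying (11) to points of $L_n$ that tend to $\theta_\star$ gives $\lambda(\bar\vartheta_n)\to\lambda(\theta_\star)$. Since $\lambda$ is injective on $\mathcal C\cap\Theta_\star$, it follows that $\bar\vartheta_n\to\theta_\star$ and $\nabla h(z)=-\lambda(\theta_\star)$.

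Suppose (R1) failed on $\mathcal C$. Along a subsequence there would be $\theta_n'\in\mathcal C$ with $t_n=\|\theta'_n-\bar\vartheta_n\|>0$ and $\bar f_n(\theta'_n)-\bar f_n(\bar\vartheta_n)=o(\epsilon t_n^2)$. By (11), $\bar\lambda_n(\theta'_n)-\bar\lambda_n(\bar\vartheta_n)=o(t_n)$. Injectivity again gives $\theta'_n\to\theta_\star$, contradicting Lemma 1(b).

So (R1) holds. Along a further subsequence, $E_n=\epsilon\bar H_n^{-1}$ converges to some $E$, and $HE=0$.

**Step 4: tangency.** Let $\Lambda_n$ be the Jacobian of $\bar\lambda_n$ at $\bar\vartheta_n$ in the free coordinates. For $a\in\mathbb R^d$, a free direction $w$ and small $|t|$,
$$
h_n(z+ta)\ge\phi_{n,\bar\vartheta_n+tw}(z+ta),
$$
with equality at $t=0$. Comparing second-order terms gives
$$
a^\top\nabla^2h_n(z)a\ge-\epsilon^{-1}w^\top\bar H_nw-2a^\top\Lambda_nw .
$$
Taking $w=-E_n\Lambda_n^\top a$ shows that $\nabla^2h_n(z)\succeq\Lambda_nE_n\Lambda_n^\top$. By the choice of $z$, $P_z\Lambda E\Lambda^\top P_z=0$.

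Thus, for each $v$ in the range of $E$, there is $a$ with $\Lambda v=-\nabla^2h(z)a$. If $\nabla^2h(z)=0$, then $\Lambda v=0$ and $Hv=0$, so $E=0$ by Assumption 3(i).

In general, choose $t_k\downarrow0$ and points $z_k=z+t_ka+o(t_k)$ at which $h$ is differentiable. By (10), there are $\theta_k\in\mathcal C\cap\Theta_\star$ with
$$
\lambda(\theta_k)=-\nabla h(z_k)=\lambda(\theta_\star)+t_k\Lambda v+o(t_k).
$$
By Lemma 1(c), $(\theta_k-\theta_\star)/t_k$ is bounded. Any limit point $v'$ is a free direction by Lemma 1(a). It satisfies $\Lambda v'=\Lambda v$, and $Hv'=0$ because $q(\theta_k)=q(\theta_\star)$. Assumption 3(i) gives $v'=v$, which proves (R2). ∎

**Lemma 6.** *Under Assumption 4, $\widehat g_n(s\mid\theta)/g_n(s\mid\theta)\to1$, uniformly over $\theta\in\Theta$ and bounded $s$.*

*Proof.* It suffices to treat an arbitrary bounded sequence of pairs $(\theta,s)$. Let $\bar\zeta$ and $W$ be the sample mean and covariance of the standardized simulations. Put $a=\Sigma_n^{-1/2}(s-b_n)$, so that $\|a\|^2\le Cn$. The ratio equals $\mathbb E(|W|^{-1/2}e^X)$, where
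$$
X=\tfrac12\|a\|^2-\tfrac12(a-\bar\zeta)^\top W^{-1}(a-\bar\zeta)=\tfrac12a^\top(W-I)a+O_p\{(n/m)^{1/2}\}.\tag{12}
$$
Since $W-I=O_p(m^{-1/2})$, the integrand tends to one in probability. By the Cauchy–Schwarz inequality, it is bounded in $L^2$ if $\mathbb E|W|^{-2}$ and $\mathbb Ee^{4X}$ are bounded. These two bounds therefore complete the proof.

For the first, form $k=\lfloor m/(d+1)\rfloor$ disjoint blocks of size $d+1$, with sample covariances $W_j$. Then $W\succeq(2k)^{-1}\sum_jW_j$, and concavity of the log-determinant gives $|W|\ge2^{-d}\prod_j|W_j|^{1/k}$. For large $k$, independence and Jensen's inequality give $\mathbb E|W|^{-2}\le4^d(\mathbb E|W_0|^{-c})^{2/c}$.

For the second, the inequality $x^\top W^{-1}x\ge2a^\top x-a^\top Wa$ gives $X\le m^{-1}\sum_iY_i$, where
$$
Y_i=a^\top\zeta_i+\tfrac12\{(a^\top\zeta_i)^2-\|a\|^2\},\qquad\mathbb EY_i=0,\qquad|Y_i|\le Cn(1+\|\zeta_i\|^2).
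$$
On $\|\zeta_i\|\le\sqrt m$, we have $|Y_i|/m\le Cnm^{-1/2}(1+\|\zeta_i\|)$, and $nm^{-1/2}\to0$. The bound $e^y\le1+y+y^2e^{|y|}$ and the exponential moment then give
$$
\mathbb E(e^{4Y_i/m};\|\zeta_i\|\le\sqrt m)\le1+\frac4m\mathbb E(|Y_i|;\|\zeta_i\|>\sqrt m)+\frac{Cn^2}{m^2}\le1+\frac{Cn^2}{m^2}.
$$
Also $X\le\|a\|^2/2$ always. Hence $\mathbb Ee^{4X}\le e^{Cn^2/m}+Cme^{Cn-c\sqrt m}$, which is bounded. ∎

## Appendix C. Details for the examples

**The moving average model.** Put $\gamma=1+\theta^2$. Up to errors of order $1/n$ in $C^4$, the moments given by FND are
$$
b_n=\begin{pmatrix}\gamma\\\theta\end{pmatrix},\qquad
n\Sigma_n=\begin{pmatrix}2\gamma^2+4\theta^2&4\gamma\theta\\4\gamma\theta&\gamma^2+3\theta^2\end{pmatrix}.
$$
At $b_\bullet=(1/2,0)^\top$, direct calculation gives
$$
q(\theta)=\frac1{16}+\frac{\theta^4(3-\theta^2+3\theta^4)}{16(1+\theta^2+6\theta^4+\theta^6+\theta^8)},\qquad
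\lambda(\theta)=\begin{pmatrix}-1/4+\theta^2/2\\0\end{pmatrix}+O(|\theta|^3).
$$
Expansion (1) holds with a remainder whose Lipschitz constant is $O_p(1)$. Hence $n\{q_n(n^{-1/4}w,S_n)-q_n(0,S_n)\}$ equals $3w^4/16+Z_{n,1}w^2/2+o_p(1)$ on compact sets. It is at least $cw^4-O_p(1)(1+w^2)$ everywhere. Dominated convergence gives (6).

**The smoothness example.** Let $Z=\sqrt nS_n$ have polar angle $\alpha$. Up to a constant, and uniformly in $\theta$,
$$
nq_n(\theta,S_n)=\tfrac n2r(\theta)^2-\sqrt n\,r(\theta)\|Z\|\cos(\theta-\alpha)+r(\theta)\cos(n^{1/4}\theta)+o_p(1).
$$
Consider the event $|\alpha|<1$, which has fixed positive probability. Once $\|Z\|\le\sqrt n$, the first two terms exceed their value at $\alpha$ by at least $\sqrt n\|Z\|\{1-\cos(\theta-\alpha)\}$, with equality near $\alpha$. So the posterior density of $w=n^{1/4}(\theta-\alpha)$ is asymptotically proportional to
$$
\exp\{-\|Z\|w^2/2-\cos(w+n^{1/4}\alpha)\},
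$$
which is not Gaussian for any phase.

**The simulation example.** Since $\zeta$ is bounded, the bounds in the proof of Lemma 6 hold at $m=n^2$ without truncation. By (12) and the central limit theorem, $X$ is asymptotically $N\{0,(1+\theta^2)^4(\mu_\pm-1)/4\}$, according to the sign of $\theta$. Uniform integrability gives
$$
\frac{\widehat g_n(S_n\mid\theta)}{g_n(S_n\mid\theta)}=\exp\{(1+\theta^2)^4(\mu_\pm-1)/8\}+o_p(1),
$$
uniformly in $\theta$. The exact posterior is symmetric, asymptotically Gaussian and concentrated at zero, so the stated mass ratio follows.
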